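# Optimal Accuracy of First-Order Networked Microgrids with Quantised Hold Actuators under Multi-Layer DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under edge-based ternary control, a microgrid with $d$ neighbours has the inputs $0,\pm1,\dots,\pm d$, and a denial-of-service (DoS) attack on its actuation channel freezes the current one. This paper asks how accurately *any* controller with these inputs can settle, and whether more neighbours help or hurt. We consider noise-free first-order dynamics, acknowledged commands and arbitrarily fast retransmission. The attack has a known duty cycle $\rho$ and burst allowance $\kappa$, and a known but arbitrarily high frequency bound.

The optimal worst-case regulation error is found exactly for every finite symmetric input set. It is positive if and only if $\rho>1/2$, and its dependence on $d$ changes at a second critical value $\rho_c\approx0.782$. Below $\rho_c$ the error decays as a power of $d$, and at $\rho_c$ as $1/\ln d$. Above $\rho_c$ it stays over an explicit floor, whatever larger input levels are added. In a connected network with attacked measurement, communication and actuation channels, the optimal consensus error is fixed by $\kappa$ and the second-smallest degree, up to a factor depending only on $\rho$.

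## I. Introduction

The secondary control of networked microgrids (MGs) depends on three flows of data. Each MG centre controller (MGCC) collects measurements, communicates with its neighbours and sends commands to its generators. DoS attacks can interrupt all three. An interrupted command channel is special, because the generators continue to execute the last command they received.

Earlier work relevant to this problem falls into two groups. The first concerns ternary consensus protocols, introduced by De Persis and Frasca [2]. When only communication is attacked, such protocols reach any prescribed accuracy for every duty cycle below one, by sufficiently frequent [3] or randomised [4] transmission. The second group concerns single control loops under the frequency and duration model of [5]. There, predictors give the largest possible tolerance to measurement attacks [6], and quantisation is handled by shrinking the quantiser online [7], [8]. For hold actuators, [9] bounds from below the number of jammed samples needed to drive a linearised plant out of a safe set.

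Ge, Chen and Teng [1] brought actuation attacks into edge-based ternary control. Their offline design leads to a stated consensus error larger than
$$4(n-1)\,d_{\max}\,\frac{\kappa}{1-\rho} \tag{1}$$
for $n$ MGs of maximum degree $d_{\max}$, and their simulations suggest that actuation is the most sensitive layer. In (1) a high degree is a liability, since a large input can be frozen. However, a large input also returns the state quickly, before the attacker has recovered. To our knowledge, neither the balance of these two effects nor the best accuracy over all controllers has been studied.

For the model of Section II, the contributions are as follows.

1. The optimal regulation error is computed for every finite symmetric input set, by an explicit attack and a matching controller (Theorems 1 and 2).
2. Increasing the degree drives this error to zero if and only if $\rho\le\rho_c$, where $\rho_c\ln\frac{\rho_c}{1-\rho_c}=1$. The decay rate up to $\rho_c$ and the exact floor beyond it are obtained (Theorem 3).
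3. The optimal consensus error under multi-layer attacks is determined up to a factor depending only on $\rho$, and asymptotically exactly for large regular networks of fixed degree. Unlike (1), the bound does not grow with $n$ or $d_{\max}$ (Theorem 4).

Section II formulates the problem and Section III solves it. Section IV gives numerical values and a comparison with [1], and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Networked MG Model

Consider $n\ge2$ MGs with distinct identifiers on a connected undirected graph with degrees $d_i$. As in [1], the state $x_i$ is a frequency or a weighted active power, and
$$\dot x_i=u_i^\star,\qquad u_i^\star\in\{0,\pm1,\dots,\pm d_i\}. \tag{2}$$
These are the possible sums of one ternary input per edge.

The applied input $u_i^\star$ is initially zero. An MGCC sends finitely many commands in any bounded period. A command sent at an unattacked instant becomes the applied input at once. Any other command is lost, and the previous input is held. The actuator has no timer or buffer. As in the adaptive scheme of [1], the MGCC learns whether each command has arrived.

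We also consider a single MG with general levels $\mathcal V=\{v_1,\dots,v_d\}$:
$$\dot x=u^\star,\qquad u^\star\in\{0,\pm v_1,\dots,\pm v_d\},\qquad 0<v_1<\dots<v_d. \tag{3}$$

### B. Attack Modelling

The attack on a channel is a union $\Xi$ of disjoint time intervals, which may or may not contain their endpoints. Let $\nu(t_1,t_2)$ count the intervals with left endpoint in $[t_1,t_2)$.

*Assumption 1 (Frequency and Duration [5]):* Each channel has constants $\eta\ge0$, $\tau^f>0$, $\kappa>0$ and $\rho\in(0,1)$, known to the designer, such that for all $t_1\le t_2$,
$$\nu(t_1,t_2)\le\eta+\frac{t_2-t_1}{\tau^f},\qquad |\Xi\cap[t_1,t_2)|\le\kappa+\rho(t_2-t_1).$$

We use the Persistency-of-Data-Flow (PoDF) property [1, Prop. 1], [3, Prop. 2]. If attempts have period $\Delta$ and $\rho+\Delta/\tau^f<1$, then every failed attempt is followed by a success within
$$\Phi=\frac{\kappa+(\eta+1)\Delta}{1-\rho-\Delta/\tau^f}.$$

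From now on, $(\kappa,\rho)$ denotes the duration budget of each actuation channel. The other channels may have different constants.

### C. Problem Statement

*Definition 1 (Optimal Accuracy):* Fix $(\kappa,\rho)$. An accuracy is *achievable* if, for every choice of the remaining constants in Assumption 1, some controller brings the state to rest in finite time with that accuracy, for all initial states and all admissible attacks.

- For (3), with $x(0)$ and a reference $x_{\rm ref}$ known to the controller, $\varepsilon^\star(\mathcal V)$ is the infimum of the achievable bounds on $|x-x_{\rm ref}|$.
- For (2) with distributed controllers, $\delta^\star$ is the infimum of the achievable bounds on $\max_{i,j}|x_i-x_j|$.

The problem is to find $\varepsilon^\star$ and $\delta^\star$, and their dependence on the degrees.

## III. Optimal Accuracy Against Multi-Layer DoS Attacks

The duration bound is a token-bucket constraint [10]. The attacker owns a *credit* of at most $\kappa$, which falls at rate $1-\rho$ during an attack and otherwise grows at rate $\rho$. We first construct a barrier, which describes the credit that the attacker needs at each distance from the reference. The idea of a minimal credit comes from energy games [11]. Here the same barrier yields both the attack and the controller.

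### A. Barrier Construction

Let $\rho>1/2$ and $r=\rho/(1-\rho)>1$. For $1\le k<j\le d$, put
$$P_{kj}=\frac{\rho}{v_k}\,\Big|[v_k,v_{k+1}]\cap[v_j/r,\infty)\Big|.$$
Since $P_{k,k+1}>0$, the equations
$$a_k=\sum_{j>k}P_{kj}a_j\quad(k<d),\qquad \sum_{k=1}^d a_k=\frac\kappa\rho \tag{4}$$
have a unique solution, and it is positive. With $s^+=\max\{s,0\}$, define
$$z_k=\frac12\sum_{j\ge k}a_j(rv_k-v_j)^+,\qquad c_k=\rho\sum_{j\ge k}a_j+\frac{\rho z_k}{v_k}\qquad(k\le d), \tag{5}$$
and $z_{d+1}=z_d+v_da_d$. Finally, set
$$E(\mathcal V;\kappa,\rho)=z_1,\qquad B(y)=\max\Big\{0,\ \max_k\Big(c_k-\frac{\rho y}{v_k}\Big)\Big\}\quad(y\ge0). \tag{6}$$

*Proposition 1 (Barrier):*

(i) We have $0<z_1<\dots<z_{d+1}$ and $B(z_1)=\kappa$. The $k$th line in (6) equals $B$ precisely on $[z_k,z_{k+1}]$ if $k\ge2$, and on $[0,z_2]$ if $k=1$. Beyond $z_{d+1}$, $B$ vanishes.

(ii) For every $k\le d$ and $\xi\ge0$,
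$$B(z_k)-(1-\rho)\frac{z_k+\xi}{v_k}\le B(\xi), \tag{7}$$
with equality at some $\xi=\bar z_k\in(z_k,z_{d+1}]$.

*Proof:* See Appendix A. ∎

The subtracted term in (7) is the credit spent in freezing speed $v_k$ from distance $z_k$ on one side of the reference to distance $\xi$ on the other.

### B. Overshoot Attack

The attack is stated for a general barrier and a set of references, as both extensions are needed later.

*Proposition 2 (Overshoot Attack):* Let $\varepsilon>0$, and let $G:[\varepsilon,\infty)\to[0,\kappa]$ be nonincreasing and Lipschitz. Suppose that for each $k$ there are $\bar y_k>y_k\ge\varepsilon$ with
$$-G'(y)\le\frac\rho{v_k}\ \text{ for a.e. }y>y_k,\qquad G(y_k)-G(\bar y_k)\ge(1-\rho)\frac{y_k+\bar y_k}{v_k}. \tag{8}$$
Let $C\subset\mathbb R$ be a nonempty set whose points are at least $2\max_k\bar y_k$ apart, and let $\operatorname{dist}(x(0),C)\ge\varepsilon$.

Then an attacker who observes $x$ and $u^\star$ in (3) can ensure $\operatorname{dist}(x(t),C)\ge\varepsilon$ at every unattacked instant, whatever commands are sent. The attack satisfies Assumption 1 with $(\kappa,\rho)$, $\eta=1$ and $\tau^f=2\varepsilon/v_d$. In particular, $x$ cannot converge to a point at distance less than $\varepsilon$ from $C$.

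*Proof:* Write $y=\operatorname{dist}(x,C)$. The attacker waits for the first instant $h$ at which $x$ moves towards the nearest point of $C$ with some speed $v_k$ and $y(h)\le y_k$. If this ever happens, there is a first such instant, because $u^\star$ is right-continuous and piecewise constant. The attacker then blocks the interval $(h,h')$, where
$$h'=h+\frac{y(h)+\bar y_k}{v_k},$$
and resumes waiting at $h'$. By the spacing of $C$, we have $y(h')=\bar y_k$.

Let $b$ be the credit, with $b(0)=\kappa$. We claim that at every unattacked instant,
$$y\ge\varepsilon,\qquad b\ge G(y). \tag{9}$$
This holds at time zero. While the attacker waits, $y$ can decrease at speed $v_k$ only where $y>y_k$, so $y\ge\varepsilon$ persists. By (8), $G(y(t))$ then grows at rate at most $\rho$, and it never exceeds $\kappa$. Since $b$ grows at rate $\rho$ until it reaches $\kappa$, the inequality $b\ge G(y)$ also persists.

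At the start of an attack, $b(h)\ge G(y(h))\ge G(y_k)$. Hence
$$b(h')\ge G(y_k)-(1-\rho)\frac{y_k+\bar y_k}{v_k}\ge G(\bar y_k).$$
Each attack lasts at least $2\varepsilon/v_d$. Therefore attacks do not accumulate, (9) follows by induction, and the frequency bound holds.

The credit decreases during an attack and is nonnegative at its end, so $0\le b\le\kappa$ always. Integrating $\dot b\le\rho-\mathbf 1_\Xi$ gives the duration bound. The last assertion holds because there are arbitrarily late unattacked instants. ∎

### C. Credit-Based Control Algorithm and Convergence Analysis

The controller keeps its own account of the attacker's credit. For any $\rho\in(0,1)$, choose a period $\Delta$ with $\phi:=\rho+2\Delta/\tau^f<1$, and choose
$$\max\{\phi,\tfrac12\}<\hat\rho<1,\qquad \hat\kappa=\kappa+2\eta\Delta,\qquad \varepsilon\ge\max\{E(\mathcal V;\hat\kappa,\hat\rho),\ v_d\Delta\}. \tag{10}$$
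In Algorithm 1 and the proof of Theorem 1, the quantities $z_k$, $c_k$ and $B$ are computed with $(\hat\kappa,\hat\rho)$.

> **Algorithm 1: Credit-Based Control.** At each multiple $t$ of $\Delta$:
>
> 1. Compute $e=x(t)-x_{\rm ref}$ from $x(0)$ and the acknowledged commands.
> 2. If no pair has been stored, set $b=\hat\kappa$. Otherwise, for the stored pair $(s,b_s)$, set
> $$b=\begin{cases}\min\{\hat\kappa,\ b_s+\hat\rho\Delta\},&t-s=\Delta,\\ b_s-(1-\hat\rho)(t-s),&t-s>\Delta.\end{cases}$$
> 3. If $|e|\le\varepsilon$, send $0$. Otherwise send $-\operatorname{sign}(e)\,v_k$, where $k$ attains the minimum in
> $$V(|e|,b)=\min_k\frac{b+\hat\rho|e|/v_k}{c_k}.$$
> 4. If the command is acknowledged, replace the stored pair by $(t,b)$.

*Theorem 1:* Under Assumption 1 and (10), Algorithm 1 brings (3) to rest with $|x-x_{\rm ref}|\le\varepsilon$. If $s_0$ is its first successful attempt, this happens no later than
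$$s_0+\frac{2\hat\kappa+\hat\rho|e(s_0)|/v_1}{\hat\rho-\phi}. \tag{11}$$

*Proof:* By PoDF, the successful attempts form an infinite sequence $s_0<s_1<\cdots$. Let $b_m$ be the credit stored at $s_m$. Call the step $[s_m,s_{m+1}]$ *clean* if its length is $\Delta$, and *blocked* otherwise. Let $W(p,q)$ be the total length of the blocked steps between $s_p$ and $s_q$.

*Step 1: the credit stays positive.* A blocked step with $f\ge1$ failed attempts has length $(f+1)\Delta$. The attack intervals causing these failures lie inside the step, and one of length $l$ covers at most $l/\Delta+1$ attempts. The length of the step is thus at most the sum of $l+2\Delta$ over these intervals. Assumption 1 gives
$$W(p,q)\le\hat\kappa+\phi(s_q-s_p). \tag{12}$$
Let $o_m\ge0$ be the credit discarded by the cap $\hat\kappa$ in step $m$, with $o_m=0$ for blocked steps. Then
$$b_q=b_p+\hat\rho(s_q-s_p)-W(p,q)-\sum_{m=p}^{q-1}o_m. \tag{13}$$
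If $b_q<\hat\kappa$, take the last $p<q$ with $b_p=\hat\kappa$. The sum in (13) then vanishes, and (12) gives $b_q\ge(\hat\rho-\phi)(s_q-s_p)$. Hence $0<b_q\le\hat\kappa$ for all $q$.

Now consider a step starting with $y=|e(s_m)|>\varepsilon$ and $b=b_m$. Let $k$ be the chosen index, let $\sigma=V(y,b)>0$, and let $(y',b')$ be the values at $s_{m+1}$.

*Step 2: clean steps.* Since $y>v_d\Delta$, we have $y'=y-v_k\Delta$. Also $b'=b+\hat\rho\Delta-o_m$. Using the index $k$ again, together with $c_k\le B(0)=c_1$, we obtain
$$V(y',b')\le\sigma-o_m/c_1. \tag{14}$$

*Step 3: blocked steps.* If $e$ does not cross zero, then $y'\le y$ and $b'\le b$, so (14) holds. Otherwise,
$$b'=b-(1-\hat\rho)\frac{y+y'}{v_k}.$$
By the definition of $\sigma$ and since $b>0$, we have $b/\sigma=B(y/\sigma)$, and the $k$th line attains this value.

We claim that $y/\sigma\ge z_k$. For $k\ge2$ this is Proposition 1(i). If $k=1$ and $y/\sigma<z_1$, then $\sigma>1$ because $y>z_1$. This gives $b=\sigma B(y/\sigma)>\hat\kappa$, a contradiction.

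The claim and (7) imply
$$0<\frac{b'}\sigma\le B(z_k)-(1-\hat\rho)\frac{z_k+y'/\sigma}{v_k}\le B(y'/\sigma).$$
Thus $b'/\sigma\le c_j-\hat\rho y'/(\sigma v_j)$ for some $j$. This means $V(y',b')\le\sigma$, so (14) holds again.

*Step 4: termination.* Suppose that $|e(s_m)|>\varepsilon$ for all $m<q$. Summing (14) and using $V\ge0$ gives
$$\sum_{m<q}o_m\le c_1V(|e(s_0)|,\hat\kappa)\le\hat\kappa+\hat\rho|e(s_0)|/v_1.$$
By (12), (13) and $b_q\le b_0$, the same sum is at least $(\hat\rho-\phi)(s_q-s_0)-\hat\kappa$. Hence $s_q$ is at most (11). A successful attempt with $|e|\le\varepsilon$ therefore occurs by that time. It applies zero, and all later commands are zero. ∎

The attack and the controller meet at the same value.

*Theorem 2 (Optimal Regulation Error):* For (3), in the sense of Definition 1,
$$\varepsilon^\star(\mathcal V)=\begin{cases}0,&\rho\le1/2,\\ E(\mathcal V;\kappa,\rho)>0,&\rho>1/2.\end{cases}$$

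*Proof:* For $\rho>1/2$, Proposition 1 verifies (8) with $\varepsilon=z_1$, $G=B$, $y_k=z_k$ and $\bar y_k=\bar z_k$. Proposition 2 with $C=\{x_{\rm ref}\}$ gives $\varepsilon^\star\ge E$.

By (4) and (5), $E$ is continuous in $(\kappa,\rho)$. It is at most $(r-1)v_1\kappa/(2\rho)$, which tends to zero as $\rho\downarrow1/2$. Both upper bounds follow from Theorem 1 on letting $\Delta\to0$ and $\hat\rho\downarrow\max\{\rho,1/2\}$. ∎

*Remark 1:* The lower bound holds path by path, so randomisation does not help against the observing attacker. Against a deterministic controller, the attack can be computed offline from $x(0)$. The lower bound does require the attack frequency in Proposition 2 to be admissible. For a slower attacker, Theorem 2 provides only an upper bound.

### D. Effect of the Node Degree

Write $E_d=\varepsilon^\star(\{1,\dots,d\})$. This sequence is nonincreasing, because a controller may leave levels unused. For $\rho>1/2$, Theorem 2 gives
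$$E_1=\frac{\kappa(2\rho-1)}{2\rho(1-\rho)}.$$
To describe large $d$, let
$$F(\beta)=\rho\int_1^r s^{\beta-1}\,ds.$$
This function increases from $0$ to $\infty$ on $\mathbb R$, so there is a unique $\alpha=\alpha(\rho)$ with $F(\alpha)=1$. Since $F(-1)=2\rho-1<1$, we have $\alpha>-1$. Since $F(0)=\rho\ln r$ increases with $\rho$, the sign of $\alpha$ is that of $\rho_c-\rho$, where
$$\rho_c\ln\frac{\rho_c}{1-\rho_c}=1,\qquad \rho_c\approx0.7822.$$
Below, $\asymp$ denotes equality up to positive factors depending only on $\rho$.

*Theorem 3 (Critical Duty Cycle):* Let $1/2<\rho<1$.

(i) For all $d\ge1$,
$$E_d\asymp\begin{cases}\kappa\,d^{-\alpha},&\rho<\rho_c,\\ \kappa/\ln(d+1),&\rho=\rho_c,\\ \kappa,&\rho>\rho_c.\end{cases}$$

(ii) Over all finite level sets with a given smallest level $v_1$,
$$\inf_{\mathcal V}\varepsilon^\star(\mathcal V)=\begin{cases}0,&\rho\le\rho_c,\\[2pt] \dfrac{\kappa v_1|\alpha|}{\rho(1-|\alpha|)},&\rho>\rho_c.\end{cases} \tag{15}$$

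*Proof:* See Appendices B and C. ∎

*Remark 2:* Along the barrier, $a_k$ is the time spent at speed $v_k$, and these times add up to the attacker's full recharge time $\kappa/\rho$. By (5), only levels below $rv_1$ contribute to the error. For $\rho<\rho_c$, the fast levels take up almost all of the recharge time as $d$ grows. For $\rho>\rho_c$, a fixed share stays with the slow levels, however many fast ones are added.

### E. Consensus of Networked MGs

In the consensus problem, the controllers may choose the meeting point and move it in response to the attack. The next result limits what this freedom can gain. Let $d_{(1)}\le d_{(2)}$ be the two smallest degrees, counted with multiplicity.

*Theorem 4 (Optimal Consensus Error):* Consider (2) with all measurement, communication and actuation channels subject to Assumption 1. If $\rho\le1/2$, then $\delta^\star=0$. If $\rho>1/2$, then
$$E_{d_{(1)}+d_{(2)}}\le\delta^\star\le2E_{d_{(2)}},\qquad\text{and hence}\qquad\delta^\star\asymp E_{d_{(2)}}. \tag{16}$$
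If in addition the graph is $d$-regular, then
$$2E_d-\frac{d\kappa}{\rho(1-\rho)\,n}\le\delta^\star\le2E_d. \tag{17}$$
The lower bounds also hold for a central controller with perfect measurements.

*Proof:* *Upper bounds.* Choose attempt periods that give PoDF on every channel. MGCC $i$ keeps its input at zero until its first measurement arrives, and this measurement equals $x_i(0)$. It then forms the record $(d_i,i,x_i(0))$.

Each MGCC stores the lexicographically least record it has seen and sends it periodically to its neighbours. Once it has its own measurement, it runs Algorithm 1 with the state in the stored record as reference. It restarts the algorithm whenever that record changes.

By PoDF and connectivity, all MGCCs hold the least record after a finite time. The owner of that record never moves. Every other MG has degree at least $d_{(2)}$. Apply Theorem 1 after its last restart, with parameters chosen as in the proof of Theorem 2. For any prescribed $\zeta>0$, it then stops within $E_{d_{(2)}}+\zeta$ of the owner. Hence $\delta^\star\le2E_{d_{(2)}}$ for every $\rho$.

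*Lower bound in (16).* Take MGs $i$ and $j$ with the two smallest degrees, and attack their actuation channels simultaneously. The difference $x_i-x_j$ obeys (3) with levels $\{1,\dots,d_i+d_j\}$, and its input is frozen during the attacks. Proposition 2 with the corresponding barrier and $C=\{0\}$ gives the bound. Moreover, $E_{d_{(1)}+d_{(2)}}\ge E_{2d_{(2)}}\asymp E_{d_{(2)}}$ by Theorem 3.

*Lower bound in (17).* Use the barrier for $\{1,\dots,d\}$, and put
$$Y=z_{d+1}=\frac{r+1}{2}\,d\,a_d\le\frac{d\kappa}{2\rho(1-\rho)}.$$
For $i=1,\dots,n$, apply Proposition 2 to MG $i$ with
$$C_i=2Y(i/n+\mathbb Z),\qquad x_i(0)=2Yi/n+Y.$$
Suppose that the states come to rest in an interval of length $\delta$. The union of the $C_i$ is a grid of spacing $2Y/n$, so some $C_i$ has a point within $Y/n$ of the midpoint of that interval. MG $i$ rests at distance at least $E_d$ from this point. Therefore $E_d\le\delta/2+Y/n$, which gives (17). ∎

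*Remark 3:* The upper bound uses two standard devices, flooding [12] and state prediction [6]. With them, measurement and communication attacks affect the settling time but not the guaranteed error. This supports, in the noise-free setting, the observation in [1] that actuation channels most deserve protection. If the reference is the nominal frequency, no flooding is needed, and the optimal error at MG $i$ is exactly $E_{d_i}$.

## IV. Results

### A. Values of the Optimal Accuracy

Table I is evaluated from recursion (18) in Appendix B.

**Table I. Optimal regulation error, in units of $\kappa$**

| $\rho$ | $\alpha$ | $E_1$ | $E_2$ | $E_3$ | $E_4$ | Floor (15), $v_1=1$ |
|---|---|---|---|---|---|---|
| 0.6 | 5.86 | 0.417 | 0.119 | 0.035 | 0.019 | 0 |
| 2/3 | 2 | 0.750 | 0.300 | 0.221 | 0.131 | 0 |
| 0.9 | −0.71 | 4.444 | 4.152 | 3.950 | 3.795 | 2.74 |

Going from one neighbour to four reduces the error about 22-fold at $\rho=0.6$, but only by about 15% at $\rho=0.9$. On the four-MG ring used in [1], with $\rho=0.6$, expression (1) equals $60\kappa$, whereas Theorem 4 gives $\delta^\star<0.24\kappa$.

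### B. Comparison with the Edge-Based Protocol

In the uniform protocol of [1], edge $(i,j)$ samples $D=x_j-x_i$. It contributes $\operatorname{sign}(D)$ to the command of MG $i$ if $|D|\ge\varepsilon$, and zero otherwise. It samples again after the time
$$\frac{\max\{|D|,\varepsilon\}}{2R(d_i+d_j)}.$$
Let $\Phi_{\rm m}$ and $\Phi_{\rm a}$ be the largest PoDF bounds for measurement and actuation, and put $\Gamma=2d_{\max}(\Phi_{\rm m}+2\Phi_{\rm a})$. The design conditions of [1, Thm. 1] are
$$\varepsilon>\Gamma,\qquad R>\frac{\varepsilon}{2(\varepsilon-\Gamma)}.$$
If the clocks keep running during actuation outages, as in Algorithm 1 of [1], these conditions do not ensure consensus.

*Example 1:* Join two hubs by an edge, and attach $\ell\ge3$ leaves to each. Put the leaves of one hub at $X\ge2\varepsilon$ and that hub at $X-\varepsilon$. Put the other half of the network at the opposite values. Let $\theta=\varepsilon/(2R(\ell+2))$, and attack the actuation channel of every leaf on $[m\ell\theta,\ m\ell\theta+\theta)$ for $m=0,1,\dots$.

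During $[0,\theta)$ the leaf edges are active, but the commands to the leaves are lost. The upper hub rises at speed $\ell-1$. At the next $\ell-1$ samples the leaf edges are inactive, and the hub descends at unit speed. At time $\ell\theta$ all states have returned to their initial values. The edge between the hubs is always active, so this motion repeats. The two groups of leaves remain $2X$ apart forever, and $X$ can be arbitrarily large.

The attack has $\rho=1/\ell$, $\kappa=\theta$, $\eta=1$ and $\tau^f=\ell\theta$. Assign these bounds to all channels, and use the period $\theta/2$ for measurement and actuation attempts. Then $\Phi_{\rm m},\Phi_{\rm a}\le8\theta$ and $\Gamma<24\varepsilon/R$, so both design conditions hold with $R=48$.

The duty cycle in this example can be arbitrarily small. The Lyapunov argument of [1] needs the inputs applied at the two ends of an edge to be opposite, and an actuation attack can break this symmetry. Theorem 4 does not rely on it. The self-adaptive scheme of [1] multiplies inputs by variable real factors, so it lies outside both this example and the fixed input sets studied here.

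## V. Conclusion

For noise-free first-order MGs with acknowledged, quantised hold actuators, this paper has determined the optimal regulation error under a DoS duration budget, in the worst case over attack frequency bounds. Any accuracy is achievable up to a duty cycle of one half. Between one half and $\rho_c\approx0.782$, the error is positive but vanishes as the degree grows. Beyond $\rho_c$, the smallest input level imposes a floor that larger levels cannot remove. The optimal consensus error follows the same law in the second-smallest degree.

Three questions remain open: the exact constant in (16) for a given small network, the optimal error under a fixed low attack frequency, and the case without acknowledgements. In the last case, measurement attacks can hide the effect of actuation attacks.

## Appendix: Proofs

### A. Proof of Proposition 1

(i) Clearly $z_1>0$. For $j>k$,
$$(rv_{k+1}-v_j)^+-(rv_k-v_j)^+=\frac r\rho\,v_kP_{kj}=(r+1)v_kP_{kj}.$$
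For $k<d$, equations (4) and (5) therefore give
$$2(z_{k+1}-z_k)=(r+1)v_ka_k-(r-1)v_ka_k=2v_ka_k.$$
Thus $z_{k+1}-z_k=v_ka_k>0$, and the same holds for $k=d$ by definition.

The $k$th line takes the value $\rho\sum_{j\ge k}a_j$ at $z_k$ and the value $\rho\sum_{j>k}a_j$ at $z_{k+1}$. So lines $k$ and $k+1$ meet at $z_{k+1}$, the first line equals $\kappa$ at $z_1$, and the last vanishes at $z_{d+1}$. Their slopes are negative and strictly increasing in $k$, which proves (i).

(ii) The function $H(\xi)=B(\xi)+(1-\rho)\xi/v_k$ is convex. On the $j$th piece its slope is
$$\frac{(1-\rho)(v_j-rv_k)}{v_jv_k},$$
and beyond $z_{d+1}$ its slope is positive. Let $p$ be the first index with $v_p\ge rv_k$, or $p=d+1$ if there is none. Then $p>k$, and $H$ is minimal at $\bar z_k=z_p$. Moreover,
$$H(z_k)-H(z_p)=\frac{1-\rho}{v_k}\sum_{j\ge k}a_j(rv_k-v_j)^+=\frac{2(1-\rho)z_k}{v_k}.$$
Hence $\min H=B(z_k)-(1-\rho)z_k/v_k$, which is (7) with its equality case. ∎

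### B. Proof of Theorem 3(i)

For $v_k=k$, the coefficients $P_{kj}$ do not depend on $d$. Define
$$(Kg)_j=\sum_{k<j}P_{kj}g_k=\rho\int_{\max\{1,j/r\}}^{j}\frac{g_{\lfloor s\rfloor}}{\lfloor s\rfloor}\,ds.$$
If $g=f+Kg$, then (4) gives $\sum_{j\le d}f_ja_j=g_da_d$. Applying this with $f_j=1$ and with $f_j=(r-j)^+$ yields
$$E_d=\frac{\kappa}{2\rho}\,\frac{N_d}{M_d},\qquad M_j=1+(KM)_j,\qquad N_j=(r-j)^++(KN)_j. \tag{18}$$
Both sequences are positive, since $N_1=r-1>0$ and $P_{j-1,j}>0$.

*Comparison principle.* Let $g=f+Kg$ with $g>0$ and $f\ge0$, and let $\psi$ be eventually positive.

- If $\psi-K\psi\ge cf$ eventually, for some $c>0$, then $g=O(\psi)$.
- If $\psi-K\psi\le cf$ eventually, for some $c>0$, then $\psi=O(g)$.

To prove this, choose $J\ge r$ so that the hypothesis holds for $j\ge J$ and $\psi_j>0$ for $j\ge\lfloor J/r\rfloor$. In the first case, choose $A\ge1/c$ with $g_j\le A\psi_j$ for $\lfloor J/r\rfloor\le j<J$. The operator $K$ has nonnegative coefficients, and $(Kg)_j$ involves only indices in $[\lfloor j/r\rfloor,j)$. Induction therefore gives
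$$g_j\le f_j+A(K\psi)_j\le A\psi_j\qquad(j\ge J).$$
The second case is the same, with a constant $0<A\le1/c$ and the inequalities reversed.

*Test functions.* Replacing $\lfloor s\rfloor$ by $s$ in the integral gives, for fixed $\beta$,
$$K[j^{-\beta}]=F(\beta)j^{-\beta}+O(j^{-\beta-1}),\qquad K[\ln j]=F(0)\big(\ln j-\tfrac12\ln r\big)+o(1).$$

For $N$, the forcing term is eventually zero. Taking $\psi=j^{-\alpha}\mp j^{-\alpha-1/2}$ gives
$$\psi-K\psi=\pm\big(F(\alpha+\tfrac12)-1\big)j^{-\alpha-1/2}+O(j^{-\alpha-1}).$$
Since $F(\alpha+\tfrac12)>1$, the two comparisons yield $N_j\asymp j^{-\alpha}$.

For $M$ there are three cases.

- If $\alpha>0$, take $\psi=1$. Then $\psi-K\psi\to1-F(0)>0$, so $M_j\asymp1$.
- If $\alpha=0$, take $\psi=\ln j$. Then $\psi-K\psi\to\frac12\ln r>0$, so $M_j\asymp\ln(j+1)$.
- If $-1<\alpha<0$, take $\psi=j^{-\alpha}-j^{-\alpha/2}$. Then $\psi-K\psi=(F(\alpha/2)-1)j^{-\alpha/2}+o(1)\to\infty$, so $M_j=O(j^{-\alpha})$. Comparing the forcing terms in (18) gives $M_j\ge N_j/(r-1)$. Hence $M_j\asymp j^{-\alpha}$.

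Substitution in (18) completes the proof. ∎

### C. Proof of Theorem 3(ii)

Scaling all levels scales $E$ by the same factor, so let $v_1=1$. The case $\rho\le\rho_c$ follows from part (i). Let $\rho>\rho_c$ and $\lambda=1+\alpha\in(0,1)$. The equation $F(\alpha)=1$ gives
$$1-r^\alpha=\frac{|\alpha|}\rho,\qquad(1-\rho)(1+r^\lambda)=\lambda. \tag{19}$$

*Lower bound.* In Proposition 2, take
$$\varepsilon=\frac{\kappa|\alpha|}{\rho\lambda},\qquad G(y)=\kappa\,(y/\varepsilon)^{\alpha/\lambda},\qquad y_k=\varepsilon v_k^\lambda,\qquad\bar y_k=\varepsilon(rv_k)^\lambda.$$
For $y\ge y_k$,
$$-G'(y)=\rho\,(y/\varepsilon)^{-1/\lambda}\le\rho/v_k.$$
By (19), both sides of the second condition in (8) equal $\varepsilon\lambda v_k^\alpha$. Hence $\varepsilon^\star(\mathcal V)\ge\varepsilon$ for every $\mathcal V$ with $v_1=1$.

*Upper bound.* Fix an integer $L\ge1$, and let $\gamma=r^{1/L}$ and $v_k=\gamma^{k-1}$. Then $P_{kj}=\rho(\gamma-1)$ for $1\le j-k\le L$, and $P_{kj}=0$ otherwise. Let $\beta_L$ solve
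$$\rho(\gamma-1)\sum_{i=1}^L\gamma^{i\beta}=1.$$
The left side increases with $\beta$ and converges to $F(\beta)$ as $L\to\infty$. Hence $\beta_L\to\alpha$, and $\mu:=\gamma^{\beta_L}<1$ for large $L$.

Put $A_m=\mu^ma_{d-m}/a_d$ and $p_i=\rho(\gamma-1)\mu^i$. By (4),
$$A_0=1,\qquad A_m=\sum_{i=1}^Lp_iA_{m-i}\quad(m\ge1),$$
where $A_m=0$ for $m<0$. This sequence does not depend on $d$. The $p_i$ are positive and sum to one, so $0\le A_m\le1$. For such a recursion, the renewal theorem [13] states that $A_m\to1/\sum_i ip_i>0$. By dominated convergence, as $d\to\infty$,
$$\frac{a_j}{\sum_ka_k}=\frac{A_{d-j}\mu^j}{\sum_kA_{d-k}\mu^k}\longrightarrow(1-\mu)\mu^{j-1}.$$
Consequently,
$$E\longrightarrow\frac\kappa{2\rho}(1-\mu)\sum_{i=0}^{L-1}\mu^i(r-\gamma^i).$$
As $L\to\infty$, we have $1-\mu\sim|\alpha|\ln\gamma$, so this Riemann sum tends to
$$\frac{\kappa|\alpha|}{2\rho}\int_1^rs^{\alpha-1}(r-s)\,ds=\frac{\kappa|\alpha|}{2\rho}\Big(\frac r\rho-\frac{r^\lambda-1}{\lambda}\Big)=\frac{\kappa|\alpha|}{\rho\lambda},$$
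where the last equality uses (19). This matches the lower bound. ∎

## References

[1] P. Ge, B. Chen and F. Teng, "Cyber-resilient self-triggered distributed control of networked microgrids against multi-layer DoS attacks," arXiv:2104.09250.

[2] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," *IEEE Trans. Autom. Control*, vol. 58, no. 12, 2013.

[3] D. Senejohnny, P. Tesi and C. De Persis, "A jamming-resilient algorithm for self-triggered network coordination," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[4] A. Cetinkaya, K. Kikuchi, T. Hayakawa and H. Ishii, "Randomized transmission protocols for protection against jamming attacks in multi-agent consensus," arXiv:1802.01281.

[5] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, no. 11, 2015.

[6] S. Feng and P. Tesi, "Resilient control under denial-of-service: Robust design," *Automatica*, vol. 79, 2017.

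[7] M. Wakaiki, A. Cetinkaya and H. Ishii, "Stabilization of networked control systems under DoS attacks and output quantization," arXiv:1709.08149.

[8] W. Liu, J. Sun, G. Wang, F. Bullo and J. Chen, "Resilient control under quantization and denial-of-service: Co-designing a deadbeat controller and transmission protocol," arXiv:2103.11862.

[9] A. Haroon, E. J. Rodríguez-Seda, T. Schuler and C. Fleming, "Inverting self-triggered control: Adversarial reinforcement learning for sparse denial-of-service attacks," arXiv:2609.12016.

[10] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, 1991.

[11] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey and J. Srba, "Infinite runs in weighted timed automata with energy constraints," in *Proc. FORMATS*, 2008.

[12] N. A. Lynch, *Distributed Algorithms*. Morgan Kaufmann, 1996.

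[13] P. Erdős, W. Feller and H. Pollard, "A property of power series with positive coefficients," *Bull. Amer. Math. Soc.*, vol. 55, 1949.
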